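\documentclass[aps,prx,onecolumn,nofootinbib,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Universal purification for nonresonant time-reversal-invariant spin Hamiltonians\\ in the weak-measurement limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the purification of $\V$ qubits with a fixed Hamiltonian when all single-qubit Pauli operators are monitored continuously at rate $\gamma$. We assume that the Hamiltonian is invariant under spin time reversal and has nondegenerate energy gaps, and that the purity of the initial state tends to zero. In the limit $\gamma\to0$ followed by $\V\to\infty$, we prove that the spectrum of the state and its R\'enyi entropies of every positive order, including the von Neumann entropy, take the random-matrix scaling forms proposed by De~Luca, Liu, Nahum and Zhou. This holds in both universality classes, for Born-rule and for forced outcomes. The purification time is $c\,2^{\V}/(12\gamma\V)$ with $7/16-o(1)\le c\le1$, and $c\to1$ if the eigenstate-averaged spin-glass order parameter vanishes. Neither randomness nor chaos is required of the Hamiltonian: almost every XYZ magnet on any connected graph with a perfect matching is covered. The proof gives a universality criterion for products of sparse Hermitian Brownian increments, and shows that every eigenbasis without local magnetization satisfies it. The limit $\V\to\infty$ at fixed $\gamma$ is not treated.
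\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the slow purification of a monitored quantum system whose only source of randomness is the measurement record. Most of the work concerns products of sparse random matrices, but we begin with the spin systems that give rise to them.

Weakly monitored qubits can remain mixed for a time $t_*$ that is exponential in their number $\V$ \cite{SRN,LCF,GH,FHH}. De~Luca, Liu, Nahum and Zhou \cite{DLNZ} argued that at times $t=xt_*$ the entropies have universal distributions, governed by long products of large Gaussian matrices. They found two universality classes, one for independent random matrices (IRM) and one for outcomes sampled with Born's rule (BR). Their argument averages over random gates and continues a gas of replica ``kinks'' to zero or one replica. They expected the conclusion to extend to generic circuits and continuous-time models, and asked what happens for sparse matrices. For a magnet with a fixed Hamiltonian there are no gates to average over, and very little is known rigorously about the eigenstates. We show that, for sufficiently weak measurement, universality can nevertheless be proved.

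Let $H$ act on $\V$ qubits and write $D=2^\V$. Each of the $3\V$ operators $\sigma_i^\alpha$ is monitored at rate $\gamma$, with record $Y_i^\alpha$. The nonunitary evolution operator solves the It\^o equation
\begin{equation}\label{eq:sse}
\dd M_t=\Big(-iH-\frac{3\V\gamma}{2}\Big)M_t\,\dd t+\sqrt\gamma\sum_{i,\alpha}\sigma_i^\alpha M_t\,\dd Y_i^\alpha,\qquad M_0=\I .
\end{equation}
An initial state $\rho_0$ evolves into
\begin{equation}\label{eq:state}
\rho_t=\check\rho_t/Z_t,\qquad \check\rho_t=M_t\rho_0M_t^\dagger,\qquad Z_t=\tr\check\rho_t .
\end{equation}
In the IRM, or forced, ensemble the $Y_i^\alpha$ are independent standard Brownian motions. The BR ensemble is obtained from it by reweighting with the martingale $Z_t$. The R\'enyi entropies are $S_n=(1-n)^{-1}\ln\tr\rho_t^n$, with $S_1=-\tr\rho_t\ln\rho_t$.

The universal limit can be defined without replicas. Let $\mathcal B$ be a $k\times k$ matrix of independent complex Brownian motions with $\E|\mathcal B_{ij}(x)|^2=x$, and put
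\begin{equation}\label{eq:Gamma}
\dd\Xi=2^{-1/2}\,\dd\mathcal B\;\Xi,\qquad \Xi(0)=\I,\qquad \Gamma_k(x)=e^{-kx/2}\,\Xi(x)^\dagger\,\Xi(x).
\end{equation}
Ahn \cite[Theorem 1.3]{Ahn} proved that, as $k\to\infty$, the logarithms of the largest eigenvalues of $\Gamma_k(x)/k$ converge in law to a process $\xi_1(x)\ge\xi_2(x)\ge\cdots$, jointly for finitely many indices and times $x>0$. The same process describes a product of $xq$ Ginibre matrices of large size $q$ \cite{ABK,LWW,Ahn}. Set
\begin{equation}
\mathcal Z(x)=\sum_je^{\xi_j(x)},\qquad p_j(x)=e^{\xi_j(x)}/\mathcal Z(x).
\end{equation}
We will see that $\E\,\mathcal Z(x)=1$. For $0<x_1<\dots<x_r$, the IRM law of $(p(x_1),\dots,p(x_r))$ is the one induced by $\xi$, and the BR law is its reweighting by $\mathcal Z(x_r)$.

We say that a sequence of systems \emph{purifies universally on the scale $t_*$} if the following hold in each of the two ensembles.
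\begin{enumerate}
\item The ordered spectra of the state at times $x_1t_*,\dots,x_rt_*$, padded with zeros, converge jointly in law in $\ell^1$ to $p(x_1),\dots,p(x_r)$.
\item For every $n>0$ and $x>0$, the entropy $S_n$ at time $xt_*$ converges in law, and with all its moments, to the corresponding entropy of $p(x)$.
\end{enumerate}
In particular $\overline{S_n}$ then converges to model-independent functions $F_n^{\rm IRM}(x)$ and $F_n^{\rm BR}(x)$.

We make two assumptions on $H$, whose eigenvalues and eigenvectors are $E_a$ and $|a\rangle$.
\begin{itemize}
\item[(T)] $H$ commutes with the antiunitary time reversal that sends every $\sigma_i^\alpha$ to $-\sigma_i^\alpha$. Equivalently, $H$ contains only Pauli strings of even weight.
\item[(NR)] $E_a+E_b=E_y+E_z$ only if $\{a,b\}=\{y,z\}$ as multisets.
\end{itemize}
Any Hamiltonian made of two-spin couplings satisfies (T). The nonresonance condition (NR) is the usual assumption of nondegenerate gaps in the theory of equilibration \cite{Reimann,LPSW}. By Kramers' theorem the two together require $\V$ to be even. We also define the eigenstate-averaged spin-glass order parameter
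\begin{equation}
\chi_H=\frac1{D\V^2}\sum_a\sum_{i\ne j}\sum_{\alpha,\beta}\langle a|\sigma_i^\alpha\sigma_j^\beta|a\rangle^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Take any sequence of Hamiltonians with $\V\to\infty$ that satisfy {\rm(T)} and {\rm(NR)}, and any initial states with $\tr\rho_0^2\to0$. In the limit $\gamma\to0$ followed by $\V\to\infty$, the process \eqref{eq:sse} purifies universally on the scale
\begin{equation}\label{eq:tstar}
t_*=c_H\,\frac{2^\V}{12\,\gamma\V},\qquad \frac7{16}-o(1)\le c_H\le1 .
\end{equation}
The constant $c_H$ is the same in both ensembles and depends only on the eigenbasis of $H$, through Eqs.~\eqref{eq:c} and \eqref{eq:sH} below. If $\chi_H\to0$, then $c_H\to1$.
\end{theorem}

The assumptions hold generically for local interactions, in any spatial dimension.

\begin{proposition}\label{prop:generic}
On a connected graph with a perfect matching, the Hamiltonian $H=\sum_{\langle ij\rangle}\sum_\alpha J_{ij}^\alpha\sigma_i^\alpha\sigma_j^\alpha$ satisfies {\rm(T)} and {\rm(NR)} for all couplings outside the zero set of a nonzero polynomial. The same is true in any larger linear space of Hamiltonians satisfying {\rm(T)}.
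\end{proposition}

Theorem~\ref{thm:main} does not use eigenstate thermalization, so it applies equally to a thermalizing magnet and to an arbitrarily strongly disordered chain. Its main restriction is the order of limits. The rate $\gamma$ must be small compared with the differences between energy gaps, which are exponentially small in $\V$ or smaller.

Taking $\gamma\to0$ does not make the problem perturbative. The Hamiltonian only rotates the phases of the eigenstates. Transitions between eigenstates are caused by the same measurements that purify the state, so no small parameter separates mixing from purification. What remains is a matrix product whose variance profile defines a random walk on the eigenstates, and this profile may be very sparse. We prove that such a product is universal if the walk mixes fast enough and its off-diagonal Green function stays below $1/2$ (Theorem~\ref{thm:sparse}). We then show that the Green function is at most $3/8+o(1)$ whatever the Hamiltonian (Lemma~\ref{lem:green}). The only property of the eigenstates used in this bound is that their one-spin expectation values vanish.

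Unitarily invariant models of purification were solved in Refs.~\cite{DLNZ,BSC,GLGD}, and the real and Clifford classes were studied in Refs.~\cite{real,clifford}. In these works the passage to local dynamics rests on coarse-graining or scrambling arguments and on numerics. Lyapunov spectra for nonrandom gates were studied numerically in Ref.~\cite{MH}. Rigorous purification theorems for fixed Kraus operators \cite{MK,BFPP} concern late times at fixed dimension. The published proofs of convergence to $\xi$ that we know of assume unitarily invariant factors \cite{LWW,Ahn}. For independent entries, the norm of a single propagated vector was treated in Ref.~\cite{HN}.

Several of our tools have precedents. The removal of oscillating terms is Davies' weak-coupling limit \cite{Davies}, applied to trajectories; it has been used similarly for transfer matrices of disordered wires \cite{BdR,VV}. The effective equation is a nonunitary relative of the quantum exclusion process \cite{BJ}. Our Green function condition is analogous to the second-moment condition for directed polymers \cite{IS,Bolthausen}. We recover the spectrum from finite random compressions in the spirit of Ref.~\cite{OV}, and use the relation between Pauli weights and subsystem purities from the theory of quantum weight enumerators \cite{SL,Rains}.

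\section{Effective description and universality}

This section reduces Theorem~\ref{thm:main} to a statement about random matrices. We formulate that statement first (Sec.~\ref{sec:sparse}), then derive the matrix model from the measurement process (Sec.~\ref{sec:secular}), and finally check its hypotheses for spin Hamiltonians (Sec.~\ref{sec:green}). The random-matrix statement is proved in Sec.~\ref{sec:limit}. From now on $\E$ denotes the IRM average.

\subsection{Products of sparse random matrices}\label{sec:sparse}

Let $D$ be arbitrary, and let $s$ be a symmetric $D\times D$ matrix with nonnegative entries, zero diagonal and unit row sums. Let $X$ be the Hermitian Brownian motion with variance profile $s$. We consider the product
\begin{equation}\label{eq:model}
\dd M_u=\dd X\,M_u-\tfrac12M_u\,\dd u,\qquad M_0=\I,\qquad \dd X_{ab}\,\dd X_{yz}=s_{ab}\,\delta_{az}\delta_{by}\,\dd u ,
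\end{equation}
with states and ensembles defined as in Eq.~\eqref{eq:state}.

The matrix $s$ generates a random walk with heat kernel $P_u=e^{-u(\I-s)}$. Let $\Delta$ be the smallest eigenvalue of $\I-s$ on vectors of zero sum, and assume $\Delta>0$. Then $|P_u(a,b)-1/D|\le e^{-\Delta u}$. The Green function
\begin{equation}
g_{ab}=\int_0^\infty\big[P_u(a,b)-1/D\big]\,\dd u
\end{equation}
inverts $\I-s$ on vectors of zero sum and annihilates constants. In particular
\begin{equation}\label{eq:gdiag}
g_{aa}=1-1/D+\sum_bs_{ab}\,g_{ab}.
\end{equation}
Writing $r_a=(\rho_0)_{aa}$, we assume that as $D\to\infty$
\begin{equation*}
{\rm(A)}\ \ \frac{D\Delta}{\ln D}\to\infty,\qquad
{\rm(B)}\ \ \limsup\,\max_{a\ne b}g_{ab}<\frac12,\qquad
{\rm(C)}\ \ \tr\rho_0^2+r\cdot gr\to0 .
\end{equation*}
Condition (C) always holds for the maximally mixed state. By (A), the mixing time $\tau=3\Delta^{-1}\ln D$ is $o(D)$.

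The purification time involves a kernel for repeated collisions of two walkers. For sites $a,b$ and an unordered pair $e=\{y,z\}$ of distinct sites, let
\begin{equation}\label{eq:kernel}
K_u(ab,e)=2s_{yz}\,[P_u(a,y)+P_u(a,z)]\,[P_u(b,y)+P_u(b,z)] .
\end{equation}
Its sum over $e$ is the $(a,b)$ entry of $2(\I+s)P_{2u}=4P_{2u}+\partial_uP_{2u}$. Integrating gives
\begin{equation}\label{eq:mass}
\int_0^{T}\sum_eK_u(ab,e)\,\dd u=2g_{ab}-\delta_{ab}+4T/D+o(1),
\end{equation}
uniformly in $a,b$ and $T\ge\tau$. By (B) and Eq.~\eqref{eq:gdiag}, we can therefore fix $\kappa<1$ and $\epsilon>0$ such that, for large $D$,
\begin{equation}\label{eq:kappa}
\int_0^{\epsilon D}\sum_eK_u(ab,e)\,\dd u\le\begin{cases}\kappa,&a\ne b,\\ 3,&a=b.\end{cases}
\end{equation}
Regard $K=\int_0^\tau K_u\,\dd u$ as an operator on functions of unordered pairs of distinct sites. It has nonnegative entries, and its norm $\|K\|$ on bounded functions is at most $\kappa$. With the average $\langle\phi\rangle=D^{-1}\sum_{a,b}s_{ab}\phi_{ab}$, define
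\begin{equation}\label{eq:c}
1/c=\big\langle(\I-K^2)^{-1}\one\big\rangle,\qquad\text{so that}\qquad 1-\|K\|^2\le c\le1 .
\end{equation}

\begin{theorem}\label{thm:sparse}
Under {\rm(A)}, {\rm(B)} and {\rm(C)}, the product \eqref{eq:model} purifies universally on the scale $u_*=cD/4$.
\end{theorem}

The profile may have a bounded number of nonzero entries in each row. For example, (A) and (B) hold for simple random walk on $\ell$-regular expanders of growing girth with $\ell\ge5$, and on the tori $(\mathbb Z/L)^d$ with $d\ge4$ (App.~\ref{app:examples}). In these cases
\begin{equation}\label{eq:examples}
u_*\sim(1-4g_0^2)\,D/4,
\end{equation}
where $g_0$ is the Green function between neighbors of the infinite tree or lattice. For the tree $g_0=1/(\ell-2)$.

\subsection{Measurement processes}\label{sec:secular}

We return to the spin system. By (NR) the spectrum of $H$ is simple, so each $|a\rangle$ is invariant under time reversal up to a phase. Hence, as in Ref.~\cite{KLW},
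\begin{equation}\label{eq:nomag}
\langle a|\sigma_i^\alpha|a\rangle=0 .
\end{equation}
The matrix
\begin{equation}\label{eq:sH}
s_{ab}=\frac1{3\V}\sum_{i,\alpha}|\langle a|\sigma_i^\alpha|b\rangle|^2
\end{equation}
is thus symmetric, with zero diagonal and unit row sums.

\begin{lemma}\label{lem:secular}
Fix $H$ satisfying {\rm(T)} and {\rm(NR)}, and set $u=3\V\gamma t$. As $\gamma\to0$, the process $e^{iHt}M_t$ converges in law, on compact intervals of $u$, to the solution of \eqref{eq:model} with profile \eqref{eq:sH}. The laws of the spectra and the moments of the entropies converge in both ensembles.
\end{lemma}

\begin{proof}
The process $e^{iHt}M_t$ solves the first equation in \eqref{eq:model}, driven by a Hermitian Gaussian martingale $X^\gamma$ with
\[
\dd X^\gamma_{ab}\,\dd X^\gamma_{yz}=\frac1{3\V}\sum_{i,\alpha}\langle a|\sigma_i^\alpha|b\rangle\langle y|\sigma_i^\alpha|z\rangle\;e^{i(E_a-E_b+E_y-E_z)u/(3\V\gamma)}\,\dd u .
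\]
By (NR), the integral of this expression tends to zero unless $\{a,y\}=\{b,z\}$. The case $a=b$, $y=z$ vanishes by Eq.~\eqref{eq:nomag}, and the case $a=z$, $y=b$ gives $s_{ab}\,\dd u$. So $X^\gamma\to X$ in law.

If continuous martingales with uniformly bounded brackets converge in law, so do the solutions of a linear It\^o equation driven by them \cite[Theorem 5.4]{KP}. This proves the first claim. At fixed $D$ the spectra and entropies are bounded continuous functions of the invertible matrix $M$, and are unaffected by the factor $e^{iHt}$. Finally $(\dd Z)^2\le4Z^2\,\dd u$, so $\E Z^2\le e^{4u}$ and the Born weights are uniformly integrable.
\end{proof}

\subsection{Universality for an arbitrary eigenbasis}\label{sec:green}

\begin{lemma}\label{lem:green}
Let $\{|a\rangle\}$ be any orthonormal basis of $\V$ qubits satisfying \eqref{eq:nomag}, and define $s$ by \eqref{eq:sH}. Then $\Delta\ge4/(3\V)$. Moreover, for all $a\ne b$ and all probability vectors $r$,
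\begin{equation}\label{eq:greenbounds}
g_{aa}\le\frac98+o(1),\qquad g_{ab}\le\frac38+o(1),\qquad \frac1D\sum_ag_{aa}\le1+\frac{\chi_H}3+o(1),\qquad r\cdot gr\le\frac{15}2\,r\cdot r+o(1).
\end{equation}
The error terms depend only on $\V$.
\end{lemma}

\begin{proof}
For a real vector $f$ write $\hat f=\sum_af_a|a\rangle\langle a|$. A Pauli string $\Sigma$ of weight $|\Sigma|$ anticommutes with $2|\Sigma|$ of the operators $\sigma_i^\alpha$. Expanding $\hat f$ in Pauli strings therefore gives
\begin{equation}\label{eq:dirichlet}
f\cdot(\I-s)f=\tr\hat f^2-\frac1{3\V}\sum_{i,\alpha}\tr(\hat f\sigma_i^\alpha\hat f\sigma_i^\alpha)=\sum_\Sigma\frac{4|\Sigma|}{3\V}\,\frac{(\tr\hat f\Sigma)^2}{D}.
\end{equation}
If $f$ has zero sum then $\hat f$ has no identity component, which proves the bound on $\Delta$. Next, for any real vector $v$,
\begin{equation}\label{eq:var}
v\cdot gv=\max_{f:\ \sum_af_a=0}\big[2\,v\cdot f-f\cdot(\I-s)f\big].
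\end{equation}
Insert Eq.~\eqref{eq:dirichlet} and $v\cdot f=\tr\hat v\hat f$. Allowing $\hat f$ to be any traceless Hermitian operator can only increase the maximum, so
\begin{equation}\label{eq:compare}
v\cdot gv\le\sum_{\Sigma\ne\I}\frac{3\V}{4|\Sigma|}\,\frac{(\tr\hat v\Sigma)^2}{D}.
\end{equation}

\emph{Diagonal entries.} The numbers $\langle a|\Sigma|a\rangle^2/D$ form a probability distribution on strings. Put $\omega=|\Sigma|/\V$. By Eq.~\eqref{eq:compare}, $g_{aa}$ is at most the mean of $3/(4\omega)$, with the identity string omitted. Let $\rho_A$ be the reduced state of $|a\rangle$ on a set $A$ of qubits. Complementary subsystems of a pure state have equal purity, so
\begin{equation}\label{eq:enumerator}
\Pr(\Sigma\text{ is the identity on }A)=2^{-|A|}\tr\rho_{A^c}^2=2^{-|A|}\tr\rho_A^2 .
\end{equation}
For a single qubit this equals $1/4$ by Eq.~\eqref{eq:nomag}. Thus $\omega$ has mean $3/4$.

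In general the probability \eqref{eq:enumerator} is at most $2^{-|A|}$. For $h\ge0$, the mean of $(1+h)^{\V-|\Sigma|}$ is then at most $\sum_A(h/2)^{|A|}=(1+h/2)^\V$, which is its value for $\V$ fair coins. The Chernoff bound gives $\Pr(\omega<\omega_0)\le\exp(-2\V^{1/3})$ for $\omega_0=\frac12-\V^{-1/3}$. Since $3/(4\omega)\le\V$ for $\Sigma\ne\I$, such strings contribute $o(1)$. For $\omega_0\le\omega\le1$ and large $\V$ we have the two bounds
\[
\frac3{4\omega}\le\frac34\,\frac{1+\omega_0-\omega}{\omega_0},\qquad \frac3{4\omega}\le2-\frac{4\omega}3+\frac{16}3\Big(\omega-\frac34\Big)^2 ,
\]
whose right-hand sides are nonnegative on $[0,1]$. Averaging the first gives $g_{aa}\le9/8+o(1)$. Equation~\eqref{eq:enumerator} for pairs of qubits gives
\[
\operatorname{Var}\omega=\frac3{16\V}+\frac1{16\V^2}\sum_{i\ne j}\sum_{\alpha,\beta}\langle a|\sigma_i^\alpha\sigma_j^\beta|a\rangle^2 .
\]
Averaging the second bound, and then averaging over $a$, gives the third inequality in \eqref{eq:greenbounds}.

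\emph{Off-diagonal entries.} In Eq.~\eqref{eq:var} take $v_y=\delta_{ya}-\delta_{yb}/3$ and $f_y=\delta_{ya}-1/D$. Since $s_{aa}=0$, we have $f\cdot(\I-s)f=1$, and so
\[
g_{aa}-\tfrac23\,g_{ab}+\tfrac19\,g_{bb}\ge1-\tfrac4{3D}.
\]
The diagonal bound now yields $g_{ab}\le3/8+o(1)$.

\emph{Mixed states.} Take $v=r$ in Eq.~\eqref{eq:compare}. Strings of weight above $\V/10$ contribute at most $\frac{15}2\,r\cdot r$. The number of other strings is at most $27^{\V/10}(1+3/27)^\V<1.6^\V$, and each contributes at most $\V2^{-\V}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:sparse}]
Lemma~\ref{lem:secular} takes care of the limit $\gamma\to0$. Lemma~\ref{lem:green} gives (A) and (B), and also (C) because $r\cdot r\le\tr\rho_0^2$. So Theorem~\ref{thm:sparse} applies, with $c_H=c$ and $t_*=u_*/(3\V\gamma)$. By Eq.~\eqref{eq:mass}, $\|K\|\le3/4+o(1)$, and hence $c\ge7/16-o(1)$. Finally, Eqs.~\eqref{eq:c}, \eqref{eq:mass} and \eqref{eq:gdiag} give
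\[
0\le\frac1c-1\le\frac{\kappa}{1-\kappa^2}\,\langle K\one\rangle,\qquad \langle K\one\rangle=\frac2D\sum_a(g_{aa}-1)+o(1)\le\frac23\chi_H+o(1).\qedhere
\]
\end{proof}

\section{Computation of the scaling limit}\label{sec:limit}

We now prove Theorem~\ref{thm:sparse}. We first follow a fixed number $k$ of random vectors (Sec.~\ref{sec:frames}) and bound a moment of their intensities of order slightly above two (Sec.~\ref{sec:moments}). This is enough to find the limit of their Gram matrix (Sec.~\ref{sec:gram}). Letting $k$ grow gives the leading eigenvalues of $\check\rho$ (Sec.~\ref{sec:leading}). A separate estimate controls the small eigenvalues, which matter for the von Neumann entropy (Sec.~\ref{sec:tail}). Born's rule enters only at the end (Sec.~\ref{sec:born}).

Throughout, $D$ is large and $u\le T_0D$ for an arbitrary fixed $T_0$. Constants $C$ may depend on $T_0$, $k$, $\kappa$ and $\epsilon$, but not on $D$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

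Two symmetries of the model will be useful. The law of $M_u$ is invariant under conjugation by diagonal unitaries, because that of $X$ is. Also, $M_u^\dagger$ has the same law as $M_u$ at each fixed $u$. Indeed, $M_u$ is a limit of products of independent, identically distributed Hermitian factors, and taking the adjoint only reverses their order.

\subsection{Equations for one and two replicas}\label{sec:frames}

Let $\Psi$ be a $D\times k$ matrix of independent standard complex Gaussians, independent of $X$. Let $\psi_a(u)$ be row $a$ of $M_u\Psi$, and define the $k\times k$ matrices
\begin{equation}
W_a=\psi_a^\dagger\psi_a,\qquad G=\frac1D\sum_aW_a=\frac1D\,\Psi^\dagger M_u^\dagger M_u\Psi .
\end{equation}
At fixed $D$ all their moments are finite, so the local martingales in Secs.~\ref{sec:frames}--\ref{sec:leading} are true martingales. It\^o's formula gives
\begin{equation}\label{eq:dW}
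\dd W_a=\Big(\sum_bs_{ab}W_b-W_a\Big)\dd u+\sum_{b\ne a}\dd N_{ab},\qquad \dd N_{ab}=\dd N_{ba}=\psi_a^\dagger\psi_b\,\dd X_{ab}+\psi_b^\dagger\psi_a\,\dd X_{ba}.
\end{equation}
Let $F$ be the swap on $\mathbb C^k\otimes\mathbb C^k$, and set
\[
F_\pm=\tfrac12(\I\pm F),\qquad U^\pm_{ab}=\tfrac12(W_a\otimes W_b+W_b\otimes W_a)F_\pm .
\]
The martingales $N_e$ of different unordered pairs are orthogonal, and $\dd N_e\otimes\dd N_e=2s_e(U_e^+-U_e^-)\,\dd u$. Since $\dd G=(2/D)\sum_e\dd N_e$, the Gram matrix is a martingale with
\begin{equation}\label{eq:dG}
\dd G\otimes\dd G=\frac4D\,\langle U^+-U^-\rangle\,\dd u .
\end{equation}
For a fixed final time $u$, the process $R_a(v)=\sum_yP_{u-v}(a,y)W_y(v)$, $v\le u$, is a martingale ending at $W_a(u)$. By Eqs.~\eqref{eq:dW} and \eqref{eq:kernel},
\begin{equation}\label{eq:dR}
\dd R_a\otimes\dd R_b=\sum_eK_{u-v}(ab,e)\,\big[U_e^+(v)-U_e^-(v)\big]\,\dd v .
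\end{equation}

\subsection{Moments of order slightly above two}\label{sec:moments}

Equations~\eqref{eq:dR} and \eqref{eq:kappa} control second moments directly. To pass to the limit in them we need a slightly higher moment, without assuming anything about three or more replicas.

\begin{lemma}\label{lem:moments}
There is $p>2$ such that $\|\tr W_a(u)\|_p\le C$ for all $a$ and all $u\le T_0D$.
\end{lemma}

\begin{proof}
By summing over columns it suffices to take $k=1$. Then $W_a\ge0$ is a number, $U^+_{yz}=W_yW_z$ and $U^-=0$. Let $p=2+\eta$, with $0<\eta\le1$ to be chosen. On the interval $0\le u\le\epsilon D$ define
\[
m_0=\max_a\|W_a(0)\|_p,\qquad m=\sup_{u,\,a}\|W_a(u)\|_p,\qquad \mu=\sup_{u,\,a\ne b}\|W_a(u)W_b(u)\|_{p/2}.
\]
Since $R_a$ is a convex combination of the $W_y$, we have $\|R_a(v)\|_p\le m$ and $\|R_a(0)\|_p\le m_0$. The density of the bracket \eqref{eq:dR} is nonnegative. By Eq.~\eqref{eq:kappa}, the time integral of its $L^{p/2}$ norm is at most $\kappa\mu$ if $a\ne b$, and at most $3\mu$ if $a=b$.

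It\^o's formula for $R_a^p$ and H\"older's inequality give $m^p\le m_0^p+9m^\eta\mu$. As $m\ge m_0$,
\begin{equation}\label{eq:m}
m^2\le m_0^2+9\mu .
\end{equation}
For $a\ne b$, apply It\^o's formula to
\[
f=R_aR_b\,\mathcal R^\eta,\qquad \mathcal R=R_a+R_b .
\]
This function satisfies $f\ge(R_aR_b)^{p/2}$. Its two pure second derivatives are at most $2\eta\mathcal R^\eta$, and its mixed derivative is at most $(1+\eta)\mathcal R^\eta$. The diagonal brackets, which are not small, therefore enter only with the coefficient $\eta$. H\"older's inequality with exponents $p/\eta$ and $p/2$ gives
\[
\mu^{1+\eta/2}\le(2m)^\eta\big[m_0^2+\big((1+\eta)\kappa+6\eta\big)\mu\big].
\]
If $\mu\ge m_0^2$, then $m^2\le10\mu$ by Eq.~\eqref{eq:m}, and so
\[
\mu\le40^{\eta/2}\big[m_0^2+(\kappa+7\eta)\mu\big].
\]
Choose $\eta$ so that $40^{\eta/2}(\kappa+7\eta)<1$. Then $\mu\le Cm_0^2$ in either case, and hence $m\le Cm_0$. The argument used nothing about the initial data except $m_0$, so it can be repeated on $\lceil T_0/\epsilon\rceil$ consecutive intervals.
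\end{proof}

\begin{lemma}\label{lem:Z}
There is $C$ such that, for every initial state, $u\le T_0D$ and integer $j\ge1$,
\[
\E Z_u^2\le C,\qquad \Pr(Z_u\le2^{-j})\le\big(1-\tfrac1{4C}\big)^j .
\]
\end{lemma}

\begin{proof}
Take $k=1$ and a unit vector $v$. The average of $|\Psi^\dagger M_uv|^2$ over $\Psi$ is $|M_uv|^2$. Jensen's inequality and the two symmetries give
\[
\E|M_uv|^4\le\E|(M_u\Psi)^\dagger v|^4\le2\sum_{a,b}|v_a|^2|v_b|^2\,\E\,W_aW_b\le C .
\]
The bound on $\E Z_u^2$ follows by convexity.

Now stop $Z$ when it reaches $1/2$ or at time $T_0D$. The stopped martingale has mean one, so by the Cauchy--Schwarz inequality $1\le\frac12+[C\Pr(Z\text{ does not reach }\frac12)]^{1/2}$. Thus $Z$ stays above $1/2$ until time $T_0D$ with probability at least $1/(4C)$, whatever the initial state. Apply this, with the strong Markov property, at each time when $Z$ first reaches a new power of $1/2$.
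\end{proof}

\subsection{The Gram matrix in the scaling limit}\label{sec:gram}

Let $\phi^\pm=(\I\mp K)^{-1}\one$. By Eq.~\eqref{eq:c},
\begin{equation}\label{eq:beta}
c\,\big(\langle\phi^+\rangle F_+-\langle\phi^-\rangle F_-\big)=\beta\,\I+F,\qquad \beta=c\,\big\langle K(\I-K^2)^{-1}\one\big\rangle .
\end{equation}
The numbers $\beta$ are nonnegative and bounded. We pass to a subsequence along which they converge, and denote the limit by $\beta$ too. The final result will not depend on $\beta$, so it will hold for the whole sequence.

\begin{proposition}\label{prop:gram}
For fixed $k$, the process $x\mapsto G(xu_*)$ converges in law to $\zeta(x)\Gamma_k(x)$. Here $\zeta(x)=e^{\sqrt\beta B(x)-\beta x/2}$, and $B$ is a real Brownian motion independent of $\Gamma_k$.
\end{proposition}

\begin{proof}
We have $G(0)\to\I$ in probability. Equation~\eqref{eq:dG}, Lemma~\ref{lem:moments} and the Burkholder--Davis--Gundy inequality give $\E\|G(u')-G(u)\|^p\le C|(u'-u)/D|^{p/2}$. Since $p>2$, the rescaled processes are tight in the space of continuous paths, and $G^{\otimes2}$ is uniformly integrable.

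We next replace the bracket \eqref{eq:dG} by a function of $G$. Fix an integer $n$ and a time $u_0$, and write $\E_0$ for the expectation conditioned on the past at $u_0$. For $0\le v\le n\tau$ define
\[
\mathcal E^\pm_e(v)=\E_0\,U_e^\pm(u_0+v)-\phi_e^\pm\,G(u_0)^{\otimes2}F_\pm .
\]
Suppose $v\ge\tau$ and $a\neq b$. Integrate Eq.~\eqref{eq:dR} from $u_0$ to the final time $u_0+v$, symmetrize in $a,b$, and multiply by $F_\pm$. The initial values $R_a(u_0)$ differ from $G(u_0)$ by at most $D^{-2}\tr G(u_0)$ in norm. By Eq.~\eqref{eq:mass}, the kernel has mass $o(1)$ between times $\tau$ and $n\tau$. Subtracting the identity $\phi^\pm=\one\pm K\phi^\pm$ leaves
\[
\mathcal E^\pm_{ab}(v)=\pm\int_0^\tau\sum_eK_{v'}(ab,e)\,\mathcal E^\pm_e(v-v')\,\dd v'+o(1).
\]
By Lemma~\ref{lem:moments} the error tends to zero in $L^1$, uniformly in $a,b,v,u_0$, and $\E\|\mathcal E_e^\pm\|\le C$. Iterating $n$ times gives
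\begin{equation}\label{eq:relax}
\max_e\E\|\mathcal E_e^\pm(n\tau)\|\le C\kappa^n+o(1).
\end{equation}

Let $x<x'$, and let $\Phi$ be a bounded continuous function of the rescaled path up to time $x$. By Eq.~\eqref{eq:dG},
\[
\E\,\Phi\big[G(x'u_*)^{\otimes2}-G(xu_*)^{\otimes2}\big]=c\int_x^{x'}\E\,\Phi\,\langle U^+-U^-\rangle(x''u_*)\,\dd x'' .
\]
Except on an interval of $x''$ of length $o(1)$, we may condition the integrand on the past at $u_0=x''u_*-n\tau$. Use Eqs.~\eqref{eq:relax} and \eqref{eq:beta}, and note that $G(u_0)-G(x''u_*)\to0$ in $L^2$. Let $D\to\infty$ and then $n\to\infty$. It follows that every limit point is a continuous martingale with
\begin{equation}\label{eq:mp}
\dd G\otimes\dd G=G^{\otimes2}(\beta\,\I+F)\,\dd x,\qquad G(0)=\I .
\end{equation}

This determines its law. As long as $G$ is positive definite, $\dd\widetilde B=G^{-1/2}\,\dd G\,G^{-1/2}$ has the constant covariance $\beta\,\I+F$, so $\widetilde B$ is a Brownian motion. The equation $\dd G=G^{1/2}\,\dd\widetilde B\,G^{1/2}$ has locally Lipschitz coefficients on the positive definite cone. Its solution is therefore unique in law until it leaves the cone. By It\^o's formula, $\zeta\Gamma_k$ is a martingale satisfying Eq.~\eqref{eq:mp}, and it never leaves the cone.
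\end{proof}

This is where the kink gas of Ref.~\cite{DLNZ} appears. For $\beta=0$, Eq.~\eqref{eq:mp} gives $\E\,\Gamma_k^{\otimes N}=\exp(x\sum_{i<j}F_{ij})$, where $F_{ij}$ swaps replicas $i$ and $j$. This is the transfer matrix for elementary kinks, with fugacity $1/u_*$ per unit time. The scalar factor $\zeta$ will cancel when the state is normalized.

\subsection{The leading eigenvalues}\label{sec:leading}

Let $\lambda_1(u)\ge\lambda_2(u)\ge\cdots$ be the eigenvalues of $\check\rho_u$, padded with zeros.

\begin{lemma}\label{lem:leading}
The variables $\lambda_j(xu_*)$ converge in law to $\zeta(x)e^{\xi_j(x)}$, jointly for finitely many $j$ and $x>0$. The processes $\zeta$ and $\xi$ are independent.
\end{lemma}

\begin{proof}
First let $\rho_0=\I/D$. Then the $\lambda_j$ are the eigenvalues of $A=M_u^\dagger M_u/D$. The matrix $G/k$ has the same nonzero eigenvalues as $A_k=A^{1/2}\Psi\Psi^\dagger A^{1/2}/k$, and the average of $\tr(A_k-A)^2$ over $\Psi$ is $Z_u^2/k$. By the Hoffman--Wielandt inequality and Lemma~\ref{lem:Z}, the mean squared $\ell^2$ distance between $(\lambda_j)$ and the ordered spectrum of $G/k$ is at most $C/k$, with $C$ independent of $D$ and $k$. We may therefore let $D\to\infty$ first, using Proposition~\ref{prop:gram}, and then $k\to\infty$, using Ahn's theorem as stated after Eq.~\eqref{eq:Gamma}.

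For a general $\rho_0$, put $Q=\rho_0-\I/D$ and $f_a=Q_{aa}$, and take $k=1$. Then
\[
\Psi^\dagger M_u^\dagger QM_u\Psi=\sum_af_aW_a(u)+\sum_{a\ne b}Q_{ab}\,\psi_a^*(u)\psi_b(u).
\]
By phase invariance, the last sum has second moment $\sum_{a\ne b}|Q_{ab}|^2\,\E W_aW_b\le C\tr\rho_0^2$. By Eq.~\eqref{eq:dW}, the first sum equals
\[
\sum_a(P_uf)_aW_a(0)+\int_0^u\sum_{\{y,z\}}\big[(P_{u-v}f)_y+(P_{u-v}f)_z\big]\,\dd N_{yz}(v).
\]
The $W_a(0)$ are independent with unit mean and variance, and $f$ has zero sum. The second moment of this expression is thus at most
\[
f\cdot f+C\int_0^\infty|P_vf|^2\,\dd v\le\tr\rho_0^2+C\,r\cdot gr .
\]
Both second moments tend to zero by (C). For a Hermitian matrix $Q'$, the Gaussian average of $(\Psi^\dagger Q'\Psi)^2$ is at least $\tr Q'^2$. So $\E\tr(M_u^\dagger QM_u)^2\to0$, and the same holds for $M_uQM_u^\dagger$ by the adjoint symmetry. The Hoffman--Wielandt inequality now reduces the claim to the maximally mixed case.
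\end{proof}

\subsection{The small eigenvalues}\label{sec:tail}

Lemma~\ref{lem:leading} leaves open the possibility that some weight is spread over very many small eigenvalues. Even a vanishing amount of such weight could change $S_1$. The next bound excludes this, and does not need (A), (B) or (C).

\begin{lemma}\label{lem:tail}
For every initial state, every $\nu>0$ and every integer $j\ge3\nu$,
\begin{equation}
\E\,\lambda_j(u)^\nu\le\exp\Big[\nu\Big(2-\frac{ju}{9D}\Big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\rho_0$ has rank at least $j$. Take $k=j$, and let $\Pi$ be the projector onto the column space of $M_u\rho_0^{1/2}\Psi$. Define
\[
\mathcal D=\det\big(\Psi^\dagger\rho_0^{1/2}M_u^\dagger M_u\rho_0^{1/2}\Psi\big),\qquad \pi_a=\Pi_{aa},\qquad q=\pi\cdot s\pi .
\]
We will repeatedly use $|\Pi_{ab}|^2\le\pi_a\pi_b$, $\sum_a|\Pi_{ab}|^2=\pi_b\le1$ and $\sum_a\pi_a=j$. It\^o's formula gives
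\begin{equation}\label{eq:logdet}
\dd\ln\mathcal D=2\tr(\Pi\,\dd X)-2q\,\dd u .
\end{equation}
The rate $q$ can vanish at a given instant. We show that it cannot remain small by following $\pi\cdot\pi$, which is at least $j^2/D$.

Write $\Pi'=\I-\Pi$ and $\Lambda=\operatorname{diag}(s\pi)$, so that $\dd X\,\Pi\,\dd X=\Lambda\,\dd u$. After an infinitesimal step, the column space is the graph of the map $\Upsilon=\Pi'\dd X\,\Pi-\Pi'\Lambda\Pi\,\dd u$ over the old one. Hence
\[
\dd\Pi=\Upsilon+\Upsilon^\dagger+\Upsilon\Upsilon^\dagger-\Upsilon^\dagger\Upsilon=\Pi'\dd X\,\Pi+\Pi\,\dd X\,\Pi'+\big[(\I-2\Pi)\Lambda(\I-2\Pi)-\Pi\big]\dd u .
\]
Since $|(\I-2\Pi)_{ab}|^2\le\delta_{ab}+4|\Pi_{ab}|^2$, the drift of $\sum_a\pi_a\,\dd\pi_a$ is at most $5q-\pi\cdot\pi$. Since $|\Pi'_{ay}|^2\le\delta_{ay}+\pi_y$, we also have
\[
\sum_a(\dd\pi_a)^2\le4\sum_{a,y,z}s_{yz}|\Pi'_{ay}|^2|\Pi_{za}|^2\,\dd u\le8q\,\dd u .
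\]
So $\pi\cdot\pi$ has drift at most $18q-2\,\pi\cdot\pi$. Its martingale part is $2\tr(\Omega\,\dd X)$, where $\Omega=\Pi\hat\pi+\hat\pi\Pi-2\Pi\hat\pi\Pi$ and $\hat\pi=\operatorname{diag}(\pi)$. The entries of this matrix satisfy $|\Omega_{yz}|\le4\sqrt{\pi_y\pi_z}$.

Now combine this with Eq.~\eqref{eq:logdet}. The process $\mathcal L=\ln\mathcal D+\pi\cdot\pi/18$ has drift at most $-q-j^2/(9D)$, and $(\dd\mathcal L)^2\le(2+\frac49)^2q\,\dd u\le6q\,\dd u$. For $0<\theta\le1/3$ it follows that $\exp\theta[\mathcal L+j^2u/(9D)]$ is a nonnegative local supermartingale, hence a supermartingale. Initially $\pi\cdot\pi\le j$, and $\E\mathcal D\le1$ by Hadamard's inequality and the independence of the columns of $\Psi$. Therefore
\[
\E\,\mathcal D(u)^\theta\le\exp\Big[\theta\Big(\frac j{18}-\frac{j^2u}{9D}\Big)\Big].
\]
On the other hand, $\rho_0^{1/2}M_u^\dagger M_u\rho_0^{1/2}$ has the same spectrum as $\check\rho_u$. Keeping only its top $j$ eigenvectors gives $\mathcal D\ge\lambda_j^j|\det\Psi'|^2$, where $\Psi'$ is a $j\times j$ standard complex Gaussian matrix independent of $M_u$. The variable $|\det\Psi'|^2$ is a product of Gamma variables of shapes $1,\dots,j$, each with logarithmic mean above $-1$. So $\E|\det\Psi'|^{2\theta}\ge e^{-\theta j}$ by Jensen's inequality. Taking $\theta=\nu/j$ proves the lemma.
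\end{proof}

\subsection{Entropies and Born-rule averages}\label{sec:born}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Fix $0<\nu\le1/2$ and times $0<x_1<\dots<x_r$. Since $u_*/D$ is bounded below, Lemma~\ref{lem:tail} shows that $\E\sum_{j>j_0}\lambda_j(x_iu_*)^\nu\to0$ as $j_0\to\infty$, uniformly in $D$. The convergence in Lemma~\ref{lem:leading} therefore holds in $\ell^\nu$, and so also in $\ell^1$. In particular $Z\to\zeta\mathcal Z$, jointly with the eigenvalues. Dividing by $Z$ cancels $\zeta$, and the normalized spectra converge to $p(x_i)$. For $n\ge\nu$, including $n=1$, the entropy $S_n$ is continuous on probability vectors in $\ell^\nu$. This gives the convergence in law in the IRM ensemble.

For $n\ge\nu$ we have
\[
0\le S_n\le S_\nu=\frac1{1-\nu}\Big[\ln\sum_j\lambda_j^\nu+\nu\ln\frac1Z\Big].
\]
The mean of $\sum_j\lambda_j^\nu$ is bounded, by Lemma~\ref{lem:tail} for $j\ge2$ and by $\lambda_1\le Z$. Together with Lemma~\ref{lem:Z}, this gives $S_n$ an exponential tail, uniformly in $D$. So all its moments converge.

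Finally, a BR average is an IRM average with the weight $Z_{x_ru_*}$. These weights are bounded in $L^2$, so we may pass to the limit in the weighted laws and in the weighted moments of the entropies. The limiting weight is $\zeta(x_r)\mathcal Z(x_r)$, and it has mean one. The factor $\zeta(x_r)$ has mean one and is independent of $\xi$, so it drops out. This shows that $\E\,\mathcal Z(x_r)=1$ and that the limit is the BR law.
\end{proof}

\section{Conclusions and Future Extensions}

For nonresonant, time-reversal-invariant spin Hamiltonians, we have proved that sufficiently weak monitoring of all spin components produces the two universality classes of Ref.~\cite{DLNZ}. The geometry, the couplings and the structure of the eigenstates enter only through the bounded factor $c_H$. The proof uses two replicas and one moment of slightly higher order, and needs no analytic continuation. We end with some questions that it leaves open.

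{\bf Fixed measurement rate:} When $\V\to\infty$ at fixed $\gamma$, many transitions share the same noise and Lemma~\ref{lem:secular} does not apply. We prove nothing in this regime, and Eq.~\eqref{eq:tstar} should not be expected to hold there.

{\bf Magnetic fields:} Without (T), the eigenstates can carry local magnetization. The effective equation then contains a diagonal noise that is correlated between different eigenstates. This noise may change the exponential order of $t_*$, and would need a separate treatment.

{\bf Fewer detectors:} Apart from (NR), Lemma~\ref{lem:secular} only requires that the monitored operators have zero diagonal in the eigenbasis and that their squares sum to a scalar. Theorem~\ref{thm:sparse} therefore applies even to a single monitored spin, provided (A)--(C) hold. These conditions would then depend on the Hamiltonian.

{\bf Beyond the threshold:} The coefficient in Eq.~\eqref{eq:examples} vanishes exactly at the value $g_0=1/2$ in condition (B). The four-regular tree lies at this value, and the cubic lattice, with $g_0\approx0.516$, lies just beyond it. It would be interesting to know whether these products purify on a scale $o(D)$, and whether their scaling functions are new.

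\appendix

\section{Generic couplings are nonresonant}

We prove Proposition~\ref{prop:generic}. Condition (T) is immediate. The product of the numbers $E_a+E_b-E_y-E_z$, over all ordered pairs of distinct multisets $\{a,b\}$ and $\{y,z\}$, is a symmetric polynomial in the eigenvalues. It is therefore a polynomial in the couplings. So it suffices to find one XYZ Hamiltonian on the graph that satisfies (NR).

Order the dimers of the perfect matching so that each one after the first is joined by an edge to an earlier one. We add them one at a time. On a single dimer the eigenvectors are the four Bell states, and their energies $\varepsilon_\mu$ range over all quadruples with zero sum. Generic quadruples satisfy (NR). Each Pauli operator on one spin of the dimer exchanges the Bell states in pairs, up to phases, and the three Pauli operators give the three possible pairings.

Suppose that the earlier dimers carry a Hamiltonian satisfying (NR), with energies $E_a$. Add the next dimer, at first uncoupled, so that the energies are $E_{a\mu}=E_a+\varepsilon_\mu$. For generic $\varepsilon$ the spectrum is simple, and the only combinations that violate (NR) are
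\begin{equation}\label{eq:resonance}
E_{a\mu}+E_{b\nu}-E_{a\nu}-E_{b\mu},\qquad a\ne b,\quad\mu\ne\nu .
\end{equation}
Now switch on the three couplings $J^\alpha$ of an edge from an earlier spin $i$ to a spin $i'$ of the new dimer. The energies are analytic in $J$ near zero. It is enough to show that none of the combinations \eqref{eq:resonance} vanishes identically in $J$.

Given $\mu\ne\nu$, choose $\alpha$ so that $\sigma_{i'}^\alpha$ does not pair $\mu$ with $\nu$. Call their partners $\bar\mu$ and $\bar\nu$. Then $\omega=\varepsilon_\mu-\varepsilon_{\bar\mu}$ and $\omega'=\varepsilon_\nu-\varepsilon_{\bar\nu}$ can be varied independently. By second-order perturbation theory, the coefficient of $(J^\alpha)^2$ in \eqref{eq:resonance} is
\[
(f_a-f_b)(\omega)-(f_a-f_b)(\omega'),\qquad f_a(\omega)=\sum_{y\ne a}\frac{|\langle y|\sigma_i^\alpha|a\rangle|^2}{E_a-E_y+\omega}.
\]
The term $y=a$ is absent by Eq.~\eqref{eq:nomag}. The residues of $f_a$ sum to one, so it has a pole, and by (NR) it shares no pole with $f_b$. Thus $f_a-f_b$ is a nonconstant rational function, and the coefficient is nonzero for generic $\varepsilon$. There are finitely many combinations to consider, so one choice of $\varepsilon$ serves for all of them. A generic small $J$ then gives (NR), which completes the induction.

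\section{Examples with bounded degree}\label{app:examples}

Let $s$ be simple random walk on an $\ell$-regular graph, with $\ell$ fixed, $\Delta$ bounded below and girth tending to infinity. On bounded time intervals the heat kernel converges uniformly to that of the tree, and the gap controls later times. The Green function of the tree at distance $n$ is $(\ell-1)^{1-n}/(\ell-2)$. So $g_{ab}\le g_0+o(1)$ for $a\ne b$, with equality on edges, where $g_0=1/(\ell-2)$. Conditions (A) and (B) hold for $\ell\ge5$.

On the torus $(\mathbb Z/L)^d$ with $d\ge3$, the gap is of order $L^{-2}$, so (A) holds. The Fourier sum for $g_{00}$ converges to the diagonal Green function of $\mathbb Z^d$, which is $1+g_0$. By Eq.~\eqref{eq:gdiag} and symmetry, $g_{0b}\to g_0$ for neighbors $b$ of the origin. At every $b\ne0$, $g_{0b}$ is strictly less than its average over the neighbors of $b$. Its maximum over $b\ne0$ is therefore attained next to the origin. The known values are $g_0\approx0.239$ for $d=4$ and smaller in higher dimensions \cite{Montroll}, so (B) holds for $d\ge4$.

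In both families $K(ab,e)$ vanishes unless $e$ is an edge. By Eq.~\eqref{eq:mass}, $K\one=2g_0+o(1)$ uniformly on edges. Summing the geometric series in Eq.~\eqref{eq:c} gives $c\to1-4g_0^2$, which is Eq.~\eqref{eq:examples}.

\end{document}
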